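# Lower Bounds on Separating and Formulating Vitality Inequalities for Binary Interdiction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary interdiction games admit a set-covering formulation, which Wei and Walteros strengthened with *vitality inequalities*. If the covering constraints are listed explicitly, a polynomial-size linear program is known to imply all such inequalities with bounded right-hand side. We show that this fails in two ways when the constraints are implicit, as they are in interdiction.

First, suppose that a game on $n$ elements is accessed only through an exact optimization oracle for the follower. Separating the inequalities with right-hand side two then takes $\exp(\exp(\Omega(\sqrt{\log n})))$ oracle calls in the worst case. This holds even for randomized algorithms that may return any valid cut.

Second, consider the game of blocking all perfect matchings of $K_{N,N}$, whose set-covering relaxation has an extended formulation of size $O(N^2)$. Every valid linear extended formulation that implies the inequalities with right-hand side two has size $2^{\Omega(N)}$. Every one of size at most $\exp(\sqrt N)$ has integrality gap $N^{\Omega(1)}$.

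For fixed $p\ge2$, the set-covering relaxation approximates the inequalities with right-hand side at most $p$ within a factor of $p$. Our bounds on oracle calls and on size persist for every smaller constant factor. No complexity assumptions are used.

**Keywords:** Interdiction, Set Covering, Vitality Inequalities, Oracle Complexity, Extended Formulations.

## 1 Introduction and Motivation

In a binary interdiction game, a *leader* removes elements from a ground set so that a *follower* can no longer use any structure from a given critical family. Typical structures are paths, spanning trees, cliques, and matchings. Wei and Walteros [22] modeled these games with the *minimal critical structures* (MCS) formulation, which has one covering constraint per minimal critical structure.

The relaxation of MCS can be weak, and [22] strengthens it with vitality inequalities. In their basic form, these say that if at least $p$ elements of a set $S$ must be removed to block the structures inside $S$, then the variables of $S$ sum to at least $p$. The family unifies several classes of cuts developed for individual games. For separation, however, [22] offers only an instance-dependent heuristic.

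This raises a basic question. If the follower's problem is easy, can the leader efficiently use at least the vitality inequalities with a small right-hand side?

There is good reason to expect so. An optimization oracle for the follower suffices to solve the MCS relaxation [13], and a compact linear description of the follower's polytope can be dualized into a compact description of that relaxation. For explicitly listed covering constraints, the step from right-hand side one to any fixed right-hand side costs only a polynomial factor [3].

We answer the question negatively, both for constraint generation and for linear reformulation. Our contributions are as follows.

1. We prove that an algorithm with access only to a follower oracle needs more than quasi-polynomially many calls, in the worst case, to separate the vitality inequalities with right-hand side two (Theorem 1). The same holds for approximating the bound they give, or the bound of the first Chvátal–Gomory closure, within a constant factor below two.

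2. We prove that, for the interdiction of bipartite perfect matchings, passing from right-hand side one to right-hand side two raises the size of a linear formulation from $O(N^2)$ to $2^{\Theta(N)}$ (Theorem 2). A quantitative version gives a polynomial integrality gap for every linear formulation of size at most $\exp(\sqrt N)$.

3. We obtain the exact threshold in both settings. For fixed $p$, the MCS relaxation is within a factor $p$ of the inequalities with right-hand side at most $p$. Both lower bounds apply to every smaller constant factor.

Section 2 reviews related work, and Section 3 defines the models. Sections 4 and 5 prove the two theorems. They are independent of each other, and each has its own local notation. Section 6 concludes.

## 2 Background and Previous Work

Exact methods for interdiction usually generate the follower's structures as needed, or dualize the follower's problem [15, 22]. The first approach also appears under the name of implicit hitting set [7]. Integrality gaps are known for particular interdiction formulations [1]. Here we consider all algorithms, or all formulations, of a given type.

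### 2.1 Inequalities of Bounded Pitch

An inequality with nonnegative coefficients has *pitch* at most $p$ if any $p$ of its positive coefficients sum to at least its right-hand side. For explicit set covering and fixed $p$, Bienstock and Zuckerberg [3] constructed polynomial-size relaxations satisfying all valid inequalities of pitch at most $p$. They used these to approximate fixed-rank Chvátal–Gomory closures within $1+\varepsilon$ [4]; see also [17]. Faenza et al. [10] approximately separate pitch-two inequalities for minimum knapsack.

The closest positive result is due to Fiorini, Huynh, and Weltge [11]. If the feasible set is defined by a monotone Boolean formula $\phi$ on $n$ variables, then a relaxation of size at most $2n|\phi|^p$ satisfies all valid inequalities of pitch at most $p$. Our theorems show that the formula cannot be replaced by an optimization oracle, or by a compact formulation of the pitch-one inequalities.

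### 2.2 Lower Bounds

Hardness of exact separation, such as Eisenbrand's theorem for the Chvátal–Gomory closure [9], does not settle our question. A stronger relaxation may still be tractable, as the results above show. Our bounds exclude such relaxations too.

Section 4 follows the standard strategy of hiding a random object from an oracle algorithm, as in [21]. The new ingredient is a family of structures that can hide both a cheap strategy and a violated inequality from all weighted queries.

Section 5 starts from the factorization method of Yannakakis [23], in the form used for relaxations in [5]. Rothvoss [19] proved that the matching polytope of general graphs has exponential extension complexity. Braun and Pokutta [6] and Sinha [20] treated approximation factors close to one, and Jia, Svensson, and Yuan [16] treated exact bipartite matching.

We borrow the random partition into blocks from [19], and its information-theoretic analysis from [2, 6]. The gadget and the gluing lemma are what allow a sharp bound for a polytope whose pitch-one relaxation is compact.

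## 3 Mathematical Formulations

A game consists of a ground set $\Delta$ with $n$ elements, costs $c\in\mathbb R_+^\Delta$, and a nonempty family $\hat\Omega$ of nonempty *critical structures*. A strategy $U\subseteq\Delta$ is feasible if it meets every critical structure. Let $\mathscr P$ be the convex hull of the incidence vectors of feasible strategies, and let $z^*$ be the optimal cost. We write $x(S)=\sum_{f\in S}x_f$.

**Definition 1** (Vitality Relaxations)**.** The *vitality index* $\gamma_S$ of $S\subseteq\Delta$ is the least number of elements whose removal from $S$ leaves no critical structure inside $S$ [22]. For an integer $p\ge1$, let

$$\mathscr P_p=\{x\in[0,1]^\Delta : x(S)\ge\gamma_S \text{ whenever }\gamma_S\le p\},\qquad z_p=\min\{c^{\mathsf T}x:x\in\mathscr P_p\}.$$

Thus $\mathscr P\subseteq\mathscr P_p$, and $\mathscr P_1$ is the MCS relaxation. The vitality inequalities of [22] may have non-unit coefficients, but our lower bounds need only those with unit coefficients.

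**Proposition 1.** *For every game and every $p\ge1$, the following statements hold.*

1. *If $\gamma_S\ge p$, then $S$ contains a set $S'$ with $\gamma_{S'}=p$ whose vitality inequality, in the sense of [22], is $x(S')\ge p$.*
2. *$z_1\le z_p\le p\,z_1$.*

*Proof.* Choose $S'\subseteq S$ minimal with $\gamma_{S'}\ge p$. Deleting an element lowers the index by at most one. Hence $\gamma_{S'}=p$, and every element of $S'$ lies in a $p$-set that blocks all critical structures inside $S'$. Every part of the disjoint decomposition in [22, Definition 11] therefore has minimum size $p$, and the parts cover $S'$. The resulting inequality is a multiple of $x(S')\ge p$.

For the second statement, take $x\in\mathscr P_1$ and set $x'_f=\min\{1,px_f\}$. Let $\gamma_S\le p$. If at least $\gamma_S$ elements of $S$ have $x'_f=1$, then $x'(S)\ge\gamma_S$. Otherwise, the remaining elements contain a critical structure $T$, and $x'(S)\ge p\,x(T)\ge p$. Thus $x'\in\mathscr P_p$. □

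We use the following two models.

**Definition 2** (Follower Oracle)**.** Given $y\in\mathbb R_+^\Delta$, the *follower oracle* returns a critical structure of minimum $y$-weight. Ties are broken first by smaller cardinality and then lexicographically.

This oracle tests the feasibility of a strategy and finds a most violated MCS constraint. With unit costs, polynomially many calls suffice to compute $z_1$ [13].

**Definition 3** (Formulation)**.** A *formulation* of a game is a polytope $\mathscr R$ with $\mathscr P\subseteq\mathscr R\subseteq[0,1]^\Delta$. Its *size* is the least number of inequalities in a linear system, possibly with additional variables and equations, whose solution set projects onto $\mathscr R$.

**Example 1** (Assignment Interdiction)**.** Let $\Delta$ be the edge set of $K_{N,N}$, and let every perfect matching be critical. By duality for the assignment problem, a point $x\in[0,1]^\Delta$ lies in $\mathscr P_1$ if and only if there are vertex potentials $u$ with

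$$\sum_v u_v\ge1,\qquad u_v+u_w\le x_{vw}\quad\forall\, vw\in\Delta.$$

Hence $\mathscr P_1$ has size at most $3N^2+1$. In this game, $\gamma_S\ge p$ means that $S$ retains a perfect matching after any $p-1$ edge deletions. ■

## 4 Separation with a Follower Oracle

We construct a base game and two random modifications of it. One has a cheap feasible strategy. The other has many disjoint sets of large vitality index. The oracle will almost never reveal either modification.

Fix $\delta\in(0,1/2]$, let $n$ be sufficiently large in terms of $\delta$, and set

$$\varepsilon=\delta/6,\qquad D=\big\lfloor e^{\sqrt{\ln n}/7}\big\rfloor,\qquad K=\lceil 2D/\varepsilon^2\rceil,\qquad M=DK/\varepsilon.$$

Let $\kappa$ be the least integer satisfying

$$(4/3)^\kappa\ge4(DM/\varepsilon)^2, \tag{1}$$

and put $B=D^{2\kappa}$ and $s=\lceil(1+5\varepsilon)4^\kappa\rceil$. We have $\kappa=6\ln D/\ln(4/3)+O_\delta(1)\le21\ln D$. Consequently, $4^\kappa B\le n$ and $s\le D^{30}$.

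### 4.1 Decoy Structures

Let $J$ be a set of $2\kappa$ positions, arranged in $\kappa$ pairs. An *address* is a vector $i\in\mathbb Z_D^J$, and a *label* is a vector $\sigma\in\{0,1\}^J$. Let $\Delta_0$ be the set of all $4^\kappa B$ pairs $(i,\sigma)$. We complete $\Delta_0$ to a ground set of size $n$ with elements that belong to no critical structure.

Each *table* $a\in\{0,1\}^{J\times\mathbb Z_D}$ defines a strategy with one element per address,

$$U_a=\{(i,\sigma):\sigma_j=a(j,i_j)\ \ \forall j\in J\},\qquad |U_a|=B.$$

**Definition 4** (Decoy)**.** A set $T\subseteq\Delta_0$ is a *decoy* if $|T|\le(1+\varepsilon)4^\kappa$ and $\Pr[T\cap U_a=\emptyset]\le2^{-D}$ for a uniformly random table $a$.

For example, all the labels at one address form a decoy. The next lemma shows that decoys can avoid any moderately large set while using every element with small probability.

**Lemma 1.** *For every $H\subseteq\Delta_0$ with $|H|\le KB$, there is a random decoy $T$, disjoint from $H$, such that*

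$$\Pr[f\in T]\le\frac{1+\varepsilon}{(1-\varepsilon)B}\qquad\forall f\in\Delta_0 .$$

*Proof.* A *half* is a set $I\subseteq J$ containing one position from each pair. For an address $i$, let $L(i,I)$ consist of the $D$ addresses obtained by adding a common value $t\in\mathbb Z_D$ to all coordinates outside $I$. For fixed $I$, these sets partition the addresses.

Call $(i,I)$ *good* if at most $M$ elements of $H$ have their address in $L(i,I)$. For uniformly random $(i,I)$, the expected number of such elements is at most $DK$. Thus $(i,I)$ is good with probability at least $1-\varepsilon$. Define

$$A(i,I)=\{\sigma|_I:(i',\sigma)\in H\text{ for some }i'\in L(i,I)\}$$

if $(i,I)$ is good, and $A(i,I)=\emptyset$ otherwise. This set has at most $M$ members and depends only on $I$ and $L(i,I)$.

Let $\lambda(i,\sigma)=\Pr_I[\sigma|_I\in A(i,I)]$, and call $(i,\sigma)$ *overloaded* if $\lambda(i,\sigma)>\varepsilon/D$. For independent uniformly random halves $I$ and $I'$, every address $i$ satisfies

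$$\sum_\sigma\lambda(i,\sigma)^2\le M^2\,\mathbb E\big[2^{|J\setminus(I\cup I')|}\big]=M^2(3/2)^\kappa .$$

By (1), each address therefore has at most $(DM/\varepsilon)^2(3/2)^\kappa\le2^\kappa/4$ overloaded elements.

For good $(i,I)$, let $T(i,I)$ consist of the following elements:

(a) every $(i,\sigma)$ with $\sigma|_I\notin A(i,I)$;

(b) every $(i',\sigma)$ with $i'\in L(i,I)$ and $\sigma|_I\in A(i,I)$ that is neither overloaded nor in $H$.

This set avoids $H$. By (1), its size is at most $4^\kappa+DM2^\kappa\le(1+\varepsilon)4^\kappa$.

To verify that it is a decoy, take a random table and condition on $\beta=(a(j,i_j))_{j\in I}$. If $\beta\notin A(i,I)$, then $U_a$ contains an element of type (a).

Suppose that $\beta\in A(i,I)$. At each address $i'\in L(i,I)$, the label selected by $U_a$ is a uniformly random one of the $2^\kappa$ extensions of $\beta$. These $D$ extensions are independent, because they use disjoint entries of the table. At each address, rule (b) omits at most $M+2^\kappa/4\le2^\kappa/2$ extensions. Hence $U_a$ misses $T(i,I)$ with probability at most $2^{-D}$.

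Finally, fix $f\in\Delta_0$ and choose $(i,I)$ uniformly. The probability that $(i,I)$ is good and includes $f$ under (a) is at most $1/B$. The corresponding probability for (b) is zero if $f$ is overloaded, and at most $(D/B)\lambda(f)\le\varepsilon/B$ otherwise. Conditioning on $(i,I)$ being good proves the lemma. □

**Lemma 2.** *Let $y\in\mathbb R_+^\Delta$, and let $G$ be a uniformly random subset of $\Delta_0$ of a fixed size, at least $s$. With probability at least $1-e^{-D}$, some decoy has weight at most $y(G)$.*

*Proof.* By (1), $K\le4^\kappa$. Let $H$ consist of $KB$ heaviest elements of $\Delta_0$, and let $\theta$ be the least weight in $H$. Put $y'_f=\min\{y_f,\theta\}$ and $Y=y'(\Delta_0)/B$, so that $Y\ge K\theta$.

The vectors $y$ and $y'$ agree on $\Delta_0\setminus H$. By Lemma 1, some decoy has $y$-weight at most $(1+\varepsilon)Y/(1-\varepsilon)$. If $\theta=0$, we are done.

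Otherwise, let $E=\mathbb E[y'(G)]$, and note that $E\ge(1+5\varepsilon)Y$. The Chernoff bound for summands in $[0,\theta]$ also holds for sampling without replacement [14]. It gives

$$\Pr[y'(G)\le(1-\varepsilon)E]\le e^{-\varepsilon^2E/(2\theta)}\le e^{-\varepsilon^2K/2}\le e^{-D}.$$

The result follows because $y\ge y'$ and $(1-\varepsilon)^2(1+5\varepsilon)\ge1+\varepsilon$ for $\varepsilon\le1/5$. □

### 4.2 Indistinguishable Games

For a table $a$ and a label $\sigma$, let $a\oplus\sigma$ be the table with entries $a(j,v)\oplus\sigma_j$. The $4^\kappa$ strategies $U_{a\oplus\sigma}$ partition $\Delta_0$. Let $\hat\Omega_a$ be the family of decoys that meet all of them. It is nonempty, since it contains the set of all labels at any one address.

**Proposition 2.** *Let $\mathcal G$ be a family of at most $2^{D/2}$ subsets of $\Delta_0$, each of size at least $s$. For a permutation $\pi$ of $\Delta_0$, let $\hat\Omega_\pi$ consist of all decoys and all members of $\pi(\mathcal G)$. Choose $a$ and $\pi$ uniformly. For any randomized algorithm making at most $2^{D/2}$ oracle calls, the output distributions on $\hat\Omega_a$ and $\hat\Omega_\pi$ have total variation distance at most $4^\kappa2^{-D/2}+(2/e)^D$.*

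*Proof.* Fix the algorithm's random choices, and run it on the game whose critical structures are all the decoys. This fixes a sequence of at most $2^{D/2}$ queries and answers.

The run on $\hat\Omega_a$ is identical if every answer belongs to $\hat\Omega_a$. By Definition 4, this fails with probability at most $2^{D/2}4^\kappa2^{-D}$.

The run on $\hat\Omega_\pi$ is identical unless, for some query, a member of $\pi(\mathcal G)$ is strictly lighter than every decoy. Indeed, decoys have fewer than $s$ elements and therefore win ties. By Lemma 2, this event has probability at most $2^{D/2}2^{D/2}e^{-D}$. Averaging over the algorithm's random choices completes the proof. □

**Theorem 1** (Oracle Lower Bound)**.** *Fix $\delta\in(0,1/2]$. Let $n$ be sufficiently large, let $D=\lfloor e^{\sqrt{\ln n}/7}\rfloor$, and let $p$ be an integer with $2\le p\le\sqrt D$. Consider games on $n$ elements, accessed only through the follower oracle, whose critical structures have at most $D^{30}$ elements. A randomized algorithm that performs either task below with probability at least $2/3$ on every such game makes more than $2^{D/2}$ calls in the worst case.*

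1. *Given $\bar x$, distinguish the case $\bar x\in\mathscr P$ from the case in which $\bar x(S)\le1+\delta$ for some $S$ with $\gamma_S=p$.*
2. *For unit costs, return a number $z$ with $\dfrac{z_p}{(1-\delta)p}\le z\le z^*$.*

*Proof.* Choose $m=\lfloor4^\kappa B/(s+p-1)\rfloor$ disjoint subsets $S_1,\dots,S_m$ of $\Delta_0$, each of size $s+p-1$. Let $\mathcal G$ consist of all their $s$-element subsets. For large $n$,

$$|\mathcal G|\le n(2s)^p\le2^{D/2},\qquad s+p-1\le(1+\delta)4^\kappa,\qquad m\ge B/(1+\delta).$$

Let $\bar x$ equal $4^{-\kappa}$ on $\Delta_0$ and zero elsewhere.

In the game $\hat\Omega_a$, every $U_{a\oplus\sigma}$ is feasible, and $\bar x$ is the average of their incidence vectors. Thus $\bar x\in\mathscr P$ and $z^*\le B$.

In the game $\hat\Omega_\pi$, each $\pi(S_j)$ has vitality index at least $p$ and $\bar x$-weight at most $1+\delta$. By Proposition 1, the second case of task 1 holds, and $z_p\ge pm$. A correct answer to task 2 is therefore at least $m/(1-\delta)\ge B/(1-\delta^2)>B$.

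An algorithm for either task thus has output distributions at distance at least $1/3$ on the two random games. The bound in Proposition 2 tends to zero, so the algorithm must make more than $2^{D/2}$ calls. □

Task 1 is solved by any routine that returns some violated valid inequality whenever $\bar x\notin\mathscr P_p$. The factor in task 2 is sharp, since $z_p/p\le z_1\le z^*$.

**Corollary 1.** *For $p=2$, the lower bound for task 2 also holds with $z_2$ replaced by the optimal value over the first Chvátal–Gomory closure of $\mathscr P_1$.*

*Proof.* Summing the $s+1$ planted constraints inside $\pi(S_j)$ gives $s\,x(\pi(S_j))\ge s+1$. Hence $x(\pi(S_j))\ge2$ is a Chvátal–Gomory cut, and the same proof applies. □

## 5 Polyhedral Analysis of Assignment Interdiction

We now turn to the explicit game of Example 1.

**Theorem 2** (Formulation Lower Bound)**.** *There is an absolute constant $C$ with the following property. Let $p\ge2$ be an integer, $\delta\in(0,1]$, and $N\ge(p/\delta)^C$. Suppose that a formulation $\mathscr R$ of assignment interdiction on $K_{N,N}$ satisfies*

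$$x(S)\ge1+\delta\qquad\text{for all }x\in\mathscr R\text{ and all }S\text{ with }\gamma_S=p. \tag{2}$$

*Then $\mathscr R$ has size at least $\exp\big(N(\delta/p)^C\big)$.*

The proof occupies Sections 5.1–5.3. We construct strategies and sets $S$ for which the slack in (2) depends only on a few *defects*. A small formulation would decompose this slack into rank-one terms that also depend, approximately, only on the defects. A counting argument rules this out.

We use the parameters

$$q=\lceil8p^2/\delta\rceil,\qquad g=q+4p,\qquad h=g+1,\qquad d=(q+1)h-1.$$

They satisfy $q\ge32/\delta$, $h\le2q$, and $d\le3q^2$. Choose a prime $\ell$ with $18q^7\le\ell\le36q^7$. Choose an integer $k\equiv1\pmod g$ with $h\ell\le k<h\ell+g$, and put $W=2g(q+1)k$. By taking $C$ large, we may assume that $N\ge2(W+p)$.

### 5.1 Gadgets and Defects

Let $\Gamma$ be a bipartite graph with left classes $L_0,L_1,L_2$ and right classes $R_0,R_1,R_2$. The classes $L_0$ and $R_0$ have $q$ vertices each and are joined by a perfect matching, whose edges we call *spokes*. The other classes have $2p$ vertices each. The remaining edges form complete bipartite graphs on the pairs

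$$(L_0,R_1),\quad(L_1,R_1),\quad(L_1,R_2),\quad(L_2,R_2),\quad(L_2,R_0).$$

Thus $\Gamma$ has $g$ vertices on each side.

**Lemma 3.** *The graph $\Gamma$ retains a perfect matching after any $p-1$ edges are deleted.*

*Proof.* Choose $p$ spokes that include all deleted spokes, and let $L_0'$ and $R_0'$ be their ends. Split each other class into two halves of size $p$, denoted by one and two primes. Keep the unchosen spokes, and match the pairs

$$(L_0',R_1'),\quad(L_1',R_2'),\quad(L_2',R_0'),\quad(L_1'',R_1''),\quad(L_2'',R_2'').$$

Each pair spans a $K_{p,p}$, and one of its $p$ edge-disjoint perfect matchings survives. □

A *copy* is a side-preserving embedding of $\Gamma$. A *tiling* of a vertex set is a collection of vertex-disjoint copies that covers exactly that set.

A *marking* is a vertex set $X$ with exactly one more right vertex than left vertices. Let $U_X$ consist of all edges from unmarked left vertices to marked right vertices. Every perfect matching contains such an edge, so $U_X$ is feasible. We use four patterns of marks on a copy.

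| Pattern | Marked vertices | Right marks minus left marks | Edges in $U_X$ |
|---|---|---|---|
| empty | none | $0$ | $0$ |
| full | all | $0$ | $0$ |
| positive | $R_0\cup R_2\cup L_2$ | $q$ | $q+4p^2$ |
| negative | one fixed vertex of $L_0$ | $-1$ | $0$ |

Most of the argument takes place in an auxiliary $K_{W,W}$, called the *window*.

**Definition 5** (Configuration)**.** A *defect* is a copy in the window together with a positive or negative pattern. A *configuration of order $j$* is a set $H$ of vertex-disjoint defects, of which $j$ are positive and $qj-1$ are negative. We only consider orders $j\in\{1,h,k\}$, all congruent to $1$ modulo $g$. The marks of $H$ form a marking $X(H)$, with $(q+2p)j$ right vertices.

A marking $X$ and a tiling $\mathcal S$ of the window *realize* $H$ if the following conditions hold:

1. The copies of $H$ belong to $\mathcal S$ and carry their prescribed patterns under $X$.
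2. Every other copy of $\mathcal S$ is empty or full, and at least two are empty.

For such a pair, the number of edges of $\mathcal S$ in $U_X$, minus $1+\delta$, is

$$\mu_j=(q+4p^2)j-1-\delta>0.$$

### 5.2 Consequences of a Small Formulation

Let $r-1$ be the size of $\mathscr R$. Let $m$ be the largest integer with $W+2g(m-1)+p\le N$, so that $m\ge N/(4g)$. Define

$$\eta=24\,gW\mu_k\sqrt{(\ln r)/m}. \tag{3}$$

**Lemma 4** (Invariance)**.** *There is a finite family of nonnegative matrices $F_\omega$ of rank at most one, with rows indexed by markings of the window and columns by its tilings, that has the following property. If $(X,\mathcal S)$ and $(X',\mathcal S')$ realize the same configuration of order $j$, then*

$$\sum_\omega F_\omega(X,\mathcal S)=\mu_j\qquad\text{and}\qquad\sum_\omega|F_\omega(X,\mathcal S)-F_\omega(X',\mathcal S')|\le\eta .$$

*Proof.* Fix a set $V$ with $W+2g(m-1)$ vertices on each side of $K_{N,N}$. For a tiling $\tilde{\mathcal S}$ of $V$, let $S$ consist of its edges and all edges with both ends outside $V$. At least $p$ vertices per side lie outside $V$, so Lemma 3 gives $\gamma_S\ge p$. By Proposition 1 and (2), the inequality $x(S)\ge1+\delta$ is valid for $\mathscr R$.

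We apply the factorization argument of [5, 23]. By linear programming duality, $x(S)-1-\delta$ is a nonnegative combination of the constant $1$ and the $r-1$ slacks of the system describing $\mathscr R$. For each marking $\tilde X\subseteq V$, evaluate this identity at a fixed lift of the incidence vector of $U_{\tilde X}$. We obtain nonnegative functions $\alpha_t,\beta_t$ with

$$|U_{\tilde X}\cap S|-1-\delta=\sum_{t=1}^r\alpha_t(\tilde X)\beta_t(\tilde{\mathcal S}). \tag{4}$$

A *block* has $2g$ vertices per side. In *state 0*, it is tiled by two empty copies. Its *type* specifies how *state 1* is obtained: either the first copy is fully marked, or two specified vertices on the same side exchange their roles in the tiling. There are $1+2\binom{2g}{2}\le4g^2$ types. Each type changes only the marks or only the tiling.

Take $m-1$ blocks, with independent uniform types $\tau=(\tau_i)$ and independent uniform states $\xi=(\xi_i)$. Map the disjoint union of these blocks and the window onto $V$ by an independent, uniformly random, side-preserving bijection $\pi$. Every window pair $(X,\mathcal S)$ then yields a pair $(\tilde X,\tilde{\mathcal S})$ on $V$. For $\omega=(t,\pi,\tau)$, define

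$$F_\omega(X,\mathcal S)=\Pr[\pi,\tau]\;\mathbb E_\xi\big[\alpha_t(\tilde X)\beta_t(\tilde{\mathcal S})\big].$$

Given $\pi$ and $\tau$, the marking $\tilde X$ and the tiling $\tilde{\mathcal S}$ depend on disjoint sets of states. The expectation factors, so $F_\omega$ has rank at most one. The blocks contribute no edges to $U_{\tilde X}\cap S$, so (4) gives the first assertion.

For the second assertion, suppose initially that the two pairs differ by one *move*. This means that they agree outside two copies, on whose vertices they are the states 0 and 1 of some type $\tau^*$.

Regard these two copies as block $m$, and keep the rest of the window fixed. Give block $m$ an independent uniform type $\tau_m$ and state $\xi_m$ as well. The sum in (4) is $\mu_j$ for every outcome. We may therefore draw $t$ with probability $\alpha_t(\tilde X)\beta_t(\tilde{\mathcal S})/\mu_j$.

The states are independent, so mutual information, measured with natural logarithms, satisfies

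$$\sum_{i=1}^m I(t;\xi_i\mid\pi,\tau_1,\dots,\tau_m)\le\ln r.$$

Because $\pi$ is uniform, the $m$ blocks are exchangeable and the summands are equal. Conditioning further on $\tau_m=\tau^*$, the last summand is therefore at most $4g^2(\ln r)/m$.

If a fair bit selects between distributions $P_0$ and $P_1$, Pinsker's inequality bounds its mutual information with the sample below by $\|P_0-P_1\|_1^2/8$. Together with Jensen's inequality, this gives

$$\sum_\omega|F_\omega(X,\mathcal S)-F_\omega(X',\mathcal S')|\le\mu_j\sqrt{32g^2(\ln r)/m}\le6g\mu_k\sqrt{(\ln r)/m}.$$

Finally, any two pairs realizing the same configuration are joined by at most $4W$ moves or reverse moves. First unmark the full copies. Then transform one tiling into the other by at most $2W$ transpositions of vertices outside the defects. Lastly, mark the required copies. An empty copy is always available as the second copy of a block, and all intermediate pairs realize the same configuration. The triangle inequality finishes the proof. □

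Fix a configuration $H^*$ of order $k$ and a tiling $\mathcal S_0$ of the window containing its copies. Each configuration $H\subseteq H^*$ is realized by $(X(H),\mathcal S_0)$. Write

$$f_\omega(H)=F_\omega(X(H),\mathcal S_0).$$

The next lemma says that a term that is large on two configurations is, up to a small total error, large on any configuration containing their intersection.

**Lemma 5** (Gluing)**.** *If $H,H',H''\subseteq H^*$ are configurations with $H\cap H'\subseteq H''$, then*

$$\sum_\omega\big(\min\{f_\omega(H),f_\omega(H')\}-f_\omega(H'')\big)_+\le16\eta .$$

*Proof.* For each defect $e\in H\setminus H''$, enlarge its set of marks to a set $Y_e$ with $g$ vertices per side. Use vertices outside all copies of $H^*$, and different vertices for different defects. This is possible because $W=g(2|H^*|+2)$. Define the marking

$$X=X(H'')\cup\bigcup_{e\in H\setminus H''}Y_e.$$

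No defect of $H\setminus H''$ belongs to $H'\cup H''$. Hence some tiling $\mathcal S$ contains the copies of $H'\cup H''$ and one copy on each $Y_e$. The pair $(X,\mathcal S)$ realizes $H''$, and $(X(H'),\mathcal S)$ realizes $H'$.

Next, $X$ contains $X(H)$, and $X\setminus X(H)$ avoids the copies of $H$. This difference has equally many vertices on both sides. If $j$ and $j''$ are the orders of $H$ and $H''$, the number per side is

$$(q+2p)(j''-j)+g\,|H\setminus H''|,$$

which is divisible by $g$ and at most $g|H^*|$. Hence some tiling $\mathcal S_1$ contains the copies of $H$ and has $X\setminus X(H)$ as a union of copies. Both $(X,\mathcal S_1)$ and $(X(H),\mathcal S_1)$ realize $H$. In all four pairs at most $2|H^*|$ copies are nonempty, so at least two are empty, as required.

Since $F_\omega$ has rank at most one,

$$F_\omega(X,\mathcal S)\,F_\omega(X(H),\mathcal S_1)\,f_\omega(H')=f_\omega(H)\,F_\omega(X,\mathcal S_1)\,F_\omega(X(H'),\mathcal S). \tag{5}$$

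Compare each of the four entries of $F_\omega$ displayed in (5) with the value of $f_\omega$ on the configuration it realizes. Let $\theta_\omega$ be the largest of the four absolute differences. Lemma 4 gives $\sum_\omega\theta_\omega\le4\eta$.

Put $u=\min\{f_\omega(H),f_\omega(H')\}$. If $u>4\theta_\omega$, then (5) gives

$$F_\omega(X,\mathcal S)\ge u\cdot\frac{u-\theta_\omega}{u+\theta_\omega}\cdot\frac{u-\theta_\omega}{u}\ge u-3\theta_\omega .$$

It follows that $f_\omega(H'')\ge u-4\theta_\omega$. This also holds trivially when $u\le4\theta_\omega$. Summing over $\omega$ proves the lemma. □

### 5.3 The Counting Argument

Arrange some of the defects of $H^*$ in a grid with $d$ rows and $\ell$ columns. Use positive defects in $h$ rows and negative defects in the other $qh-1$ rows. There are enough defects because $k\ge h\ell$.

Number the rows $0,\dots,d-1$, and index the columns by $\mathbb F_\ell$. For $u,v\in\mathbb F_\ell$, the *line* $(u,v)$ takes the defect in column $u+vi$ from each row $i$. There are $\ell^2$ lines, each a configuration of order $h$. Every grid defect lies on $\ell$ lines. Since $d\le\ell$, distinct lines share at most one defect.

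Let $G$ be a uniformly random configuration of order one inside the grid, and set

$$\rho=\frac{q-1}{qh-1}\le\frac1h .$$

A negative grid defect belongs to $G$ with probability $\rho/\ell$, and a positive one with probability $1/(h\ell)\ge\rho/\ell$.

**Lemma 6.** *Every set $\mathcal L$ of lines satisfies*

$$\frac{\rho|\mathcal L|}{\ell^2}\le\Pr\big[H\cap H'\subseteq G\text{ for some distinct }H,H'\in\mathcal L\big]+\frac{d^2}{\ell^2}\,\mathbf 1[\mathcal L\ne\emptyset].$$

*Proof.* The claim is immediate if $|\mathcal L|\le d^2$ or if two members of $\mathcal L$ are disjoint. Otherwise we use a standard argument for intersecting families (compare [8]).

Fix a member of $\mathcal L$. It meets at least $d^2$ other members, so one of its $d$ defects, say $e$, lies on at least $d+1$ members in total. A member avoiding $e$ would meet these in $d+1$ distinct defects, which is impossible. Thus all members contain $e$, and $|\mathcal L|\le\ell$. The displayed event occurs whenever $e\in G$, which has probability at least $\rho/\ell$. □

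*Proof of Theorem 2.* Apply Lemma 6 to the set of lines $H$ with $f_\omega(H)>\lambda$. Integrate over $\lambda>0$ and sum over $\omega$. By Lemma 4, the left side becomes $\rho\mu_h$.

For fixed $G$ and $\omega$, the indicator of the event on the right integrates to the maximum of $\min\{f_\omega(H),f_\omega(H')\}$ over distinct lines with $H\cap H'\subseteq G$. Apply Lemma 5 to each such pair, with $H''=G$. The sum of these maxima over $\omega$ is at most $\mu_1+16\eta(\ell^4-\ell^2)$.

The last indicator integrates to the maximum of $f_\omega(H)$ over all lines. Apply Lemma 5 with $H'=H$ and $H''=H^*$. The sum over $\omega$ is at most $\mu_k+16\eta\ell^2$. Since $d\le\ell$, we conclude that

$$\rho\mu_h-\mu_1\le\frac{d^2}{\ell^2}\,\mu_k+16\ell^4\eta. \tag{6}$$

Put $\nu=4p^2/q\le\delta/2$. Then $\mu_j=(1+\nu)(qj-1)-(\delta-\nu)$, and so

$$\rho\mu_h-\mu_1=(1-\rho)(\delta-\nu)\ge\delta/4 .$$

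Also, $\mu_k\le2qk\le8q^2\ell$, which gives

$$\frac{d^2}{\ell^2}\,\mu_k\le\frac{72q^6}{\ell}\le\frac4q\le\frac\delta8 .$$

Thus (6) implies $16\ell^4\eta\ge\delta/8\ge4/q$. Substituting (3) and $m\ge N/(4g)$, we obtain

$$\ln r\ge\frac{N}{4g\,(96\,q\,\ell^4gW\mu_k)^2}.$$

The denominator is at most a fixed power of $q$, and $q\le(p/\delta)^6$. For a sufficiently large absolute constant $C$, it follows that $\ln r\ge2N(\delta/p)^C$. Since $N(\delta/p)^C\ge1$, the size $r-1$ is at least $\exp(N(\delta/p)^C)$. □

**Corollary 2.** *The following statements hold for assignment interdiction on $K_{N,N}$.*

1. *For fixed $p\ge2$ and $\delta\in(0,1]$, the least size of a formulation satisfying (2) is $2^{\Theta(N)}$.*
2. *There is a constant $c_0>0$ such that, for large $N$, every formulation of size at most $\exp(\sqrt N)$ has integrality gap at least $N^{c_0}$ for some $0/1$ cost vector.*

*Proof.* By Hall's theorem, every feasible strategy contains some $U_X$. Thus $\mathscr P$ consists of the points of the unit cube that dominate a convex combination of the incidence vectors of the sets $U_X$. This description has size at most $4^N+2N^2$. Together with Theorem 2, it proves the first statement.

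For the second, take $\delta=1$ and $p=\lfloor N^{1/(3C)}\rfloor$. A formulation satisfying (2) has size at least $\exp(N^{2/3})$. A formulation of size at most $\exp(\sqrt N)$ therefore contains a point with $x(S)<2$ for some $S$ with $\gamma_S=p$. With cost one on $S$ and zero elsewhere, the integer optimum is $p$, so the gap exceeds $p/2$. □

### 5.4 Further Discussion

Both lower bounds arise even though short proofs of strong bounds exist. For fixed $p$, the bound $pm$ in Theorem 1 follows from $n^{1+o(1)}$ covering constraints, and the difficulty lies in finding them. In Theorem 2, a single inequality certifies the optimum for each relevant cost vector, but no small formulation implies all these inequalities at once.

Theorem 2 also recovers the $2^{\Omega(N)}$ bound of Raz and Wigderson [18] on monotone formulas for bipartite perfect matching. The dual of such a formula $\phi$ defines the feasible strategies, so [11] gives a formulation of size at most $2N^2|\phi|^2$ contained in $\mathscr P_2$. Earlier polyhedral derivations [11, 12] concern general graphs, and [11] notes that its argument does not cover the bipartite case.

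The scope of the results is limited in three ways. The games in Theorem 1 are constructed for the proof, and the theorem does not constrain algorithms that inspect an explicit description of the follower's problem. Theorem 2 concerns linear formulations that retain every feasible strategy, so it does not cover supervalid cuts or formulations tailored to one cost vector. Finally, both are worst-case statements and are compatible with the practical success of heuristic separation.

## 6 Conclusion

A tractable follower makes the set-covering relaxation of a binary interdiction game tractable. We showed that this does not extend to vitality inequalities with right-hand side two, either through oracle access or through compact linear reformulation. In both models and for every fixed $p$, the factor $p$ achieved by the MCS relaxation is the best constant attainable with polynomial resources in the worst case.

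Three questions remain open here. The first is whether the oracle bound can be raised to $2^{n^{\Omega(1)}}$. The second is whether a polynomial-time algorithm tailored to assignment interdiction can optimize over some relaxation between $\mathscr P$ and $\mathscr P_2$. The third is whether shortest path and spanning tree interdiction admit efficient relaxations of this strength.
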